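# What Survives Substructure Dropping: Recognizing Modularity Substructures Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

SGOOD cuts a graph into modularity communities, called substructures, and augments its training data by dropping some of them whole. What remains is a smaller graph with an inherited partition, which we call a *view*. We ask which partitioned graphs are views, that is, which communities can occur together in a network whose remainder is unseen. When the detector's output is required to be unique, we characterize views by an explicit, decidable condition on node weights. Two small changes destroy decidability. If ties are allowed, recognizing views of maximum-modularity partitions is as hard as Hilbert's tenth problem over the rationals, which recent preprints prove undecidable. If the view records which nodes lost a neighbor, recognition is undecidable for the greedy detector that SGOOD uses, even with a unique output. In both cases, no computable function bounds the size of the smallest original graph.

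## 1 Introduction

Graph learning methods often treat communities as units of meaning. SGOOD, the out-of-distribution detector of Ding et al. [1], builds its augmentations on this idea. Both *substructure dropping* and *super graph sampling* keep some communities of a graph and delete the others. The encoder then treats the surviving communities as the substructures of the augmented graph.

Modularity is not local, so the detector may partition the augmented graph differently [4, 5, 6]. One might still expect the survivors to be recognizable as communities of *some* graph. This suggests a question:

> Given a graph and a partition of its nodes, could they have been produced by substructure dropping?

We study two detectors: the greedy algorithm [3] that SGOOD runs, and exact modularity maximization, which its expressivity proof invokes. Table 1 shows that the answer is governed in turn by arithmetic over $\mathbb R$, $\mathbb Q$ and $\mathbb Z$. A view is *strict* if it comes from a graph on which the detector has only one possible output.

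**Table 1: Recognizing the outcomes of substructure dropping.**

| Problem | Detector | Arithmetic | Result |
|---|---|---|---|
| Strict view | exact or greedy | $\mathbb R$ | decidable |
| View | exact | $\mathbb Q$ | undecidable, using [13, 14] |
| Strict view with given boundary | greedy | $\mathbb Z$ | undecidable |

We make three contributions.

- We characterize strict views for both detectors (Proposition 3.3). The condition can be very permissive. For the exact detector, a path cut into pieces of 3 and $10^6$ nodes satisfies it.
- We reduce rational solvability of polynomial equations to recognizing views of the exact detector (Proposition 4.1). Only two substructures need to be dropped.
- We prove undecidability for the greedy detector when the nodes that lost a neighbor are given (Proposition 4.5). This needs only the classical theorem over $\mathbb Z$.

## 2 Preliminaries

Graphs are finite, simple, undirected and have no isolated nodes. Let $G$ have degrees $d_v$, and put $M=2|E(G)|$ and $\mathrm{vol}(X)=\sum_{v\in X}d_v$. Give node $v$ the weight $w_v=d_v/\sqrt M$, and write $w(X)=\sum_{v\in X}w_v$. The *gain* of disjoint node sets $X,Y$ joined by $e(X,Y)$ edges is
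$$b(X,Y)=e(X,Y)-w(X)w(Y).$$
The *score* of a partition is the sum of $b(u,v)$ over unordered pairs of distinct nodes in a common part. Modularity [2] equals $2/M$ times the score, plus a constant. Gains and scores also make sense for a graph $H$ with arbitrary positive weights $w$, written $(H,w)$.

**Detectors.** EXACT outputs any partition of maximum score. GREEDY [3] starts from singleton *clusters* and repeatedly merges a pair of largest gain, provided that gain is nonnegative. It may stop once no gain is positive. Ties are broken arbitrarily.

**Definition 2.1 (View).** Let $\mathcal Q$ partition the nodes of $H$. The pair $(H,\mathcal Q)$ is a *view* for a detector if some graph $G$, called a *host*, contains $H$ as an induced subgraph and has a possible output $\mathcal P\supseteq\mathcal Q$. The view is *strict* if $G$ can be chosen so that $\mathcal P$ is its only possible output. The *boundary* in $G$ is the set of nodes of $H$ with a neighbor outside $H$.

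We write $\deg_H$ and $\mathrm{vol}_H$ for degrees and volumes measured in $H$.

**Diophantine problems.** We use two external results.

- **(Z)** No algorithm decides whether a finite system of equations $n_i=1$, $n_i+n_j=n_k$, $n_in_j=n_k$ has a solution in positive integers. This is the Davis–Putnam–Robinson–Matiyasevich theorem [12].
- **(Q)** No algorithm decides whether an integer polynomial has a rational zero. This is proved in the 2026 preprints [13, 14]. Our reductions do not depend on it.

## 3 The Clique Host Method

**Overview.** The dropped part of a host changes the weights of the surviving nodes. We first build hosts that realize chosen weights without capturing those nodes. This turns recognition into a question about weights. Section 4 then uses the weights as unknowns in Diophantine equations.

### 3.1 Clique Hosts

Fix $H$ and $K\ge2$, and choose integers $n$ and $d_v$ with $\deg_H(v)\le d_v\le Kn$. Add disjoint cliques $C_1,\dots,C_K$ of $n$ nodes each. List their nodes in round-robin order, and join each $v\in V(H)$ to the first $d_v-\deg_H(v)$ of them. If $K=2$, we may also add *filler edges* between the cliques, at most two at each node.

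We always take $n$ large, with $H$ and $K$ fixed. Then $M=Kn^2+O(n)$, the weights of clique nodes tend to $K^{-1/2}$, and $b(C_i,C_j)\to-\infty$. In any host, direct calculation gives
$$b\big(v,V(G)\setminus V(H)\big)=-r_v,\qquad r_v:=\deg_H(v)-w_v\,w(V(H)).\tag{1}$$
In a clique host, the numbers $e(v,C_j)$ differ by at most 1 as $j$ varies, and the volumes $\mathrm{vol}(C_j)$ differ by $O(1)$. Hence
$$b(v,C_j)\le 2-r_v/K.\tag{2}$$
If $K$ divides every $d_v-\deg_H(v)$, then $b(v,C_j)=-r_v/K$ exactly.

Let $N[u]$ denote the closed neighborhood of $u$.

**Lemma 3.1.** *Let $C$ be a clique of $G$ with $|C|\,b(u,z)>2\,|N[u]\triangle N[z]|$ for all distinct $u,z\in C$. Then EXACT never splits $C$. In particular, it never splits a $C_j$.*

*Proof.* For $u,z\in C$,
$$D(u,z):=\sum_{v\notin C}|b(u,v)-b(z,v)|\le |N[u]\triangle N[z]|+|d_u-d_z|\le2\,|N[u]\triangle N[z]|.$$
Suppose a partition splits $C$, and let $O_z$ be the part of $z$ with $C$ removed. Move all of $C$ into the part of a uniformly random $z\in C$. The expected change in score is the sum, over separated pairs $\{u,z\}\subseteq C$, of
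$$b(u,z)+\frac{b(u,O_z)-b(z,O_z)+b(z,O_u)-b(u,O_u)}{|C|}\ \ge\ b(u,z)-\frac{D(u,z)}{|C|}>0.$$
So the partition is not optimal. For $C_j$, the symmetric differences are bounded and $b(u,z)\to1-1/K$. ∎

**Lemma 3.2.** *Take a clique host without filler edges. Let $\Delta$ be the largest weight of a clique node, and suppose all boundary nodes have weight greater than $\Delta$. Suppose every current cluster lies in $H$ or in one clique, and contains at most one boundary node. If a cluster $Y$ is a proper subset of $C_j$, then it has a merge of gain at least $1-\Delta^2$, and all its best merges are inside $C_j$.*

*Proof.* The gain of $Y$ with another cluster of $C_j$ is at least $\sum_{u\in Y}(1-w_u\Delta)\ge1-\Delta^2>0$. Its gain with a cluster containing a boundary node $v$ is at most $\sum_{u\in Y}(1-w_uw_v)$, which is smaller. Its other gains are negative. ∎

### 3.2 Characterization of Strict Views

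**Proposition 3.3.** *For either detector, $(H,\mathcal Q)$ is a strict view if and only if there are positive real weights $w$ such that*

1. *$\mathcal Q$ is the only possible output on $(H,w)$, and*
2. *$w(A)\,w(V(H))<\mathrm{vol}_H(A)$ for every $A\in\mathcal Q$.*

*In particular, strict views are decidable.*

*Proof.* Lemmas 3.4 and 3.5 give the two directions. The conditions are a finite Boolean combination of polynomial inequalities in $w$, so Tarski's decision procedure for the reals applies. ∎

The weights for which a given partition is optimal form a closed subset of the positive orthant. So do the weights for which a given greedy run is legal. Condition 1 is therefore open.

**Lemma 3.4.** *Every strict view admits weights satisfying conditions 1 and 2.*

*Proof.* Take a host $G$ with unique output $\mathcal P$, and restrict its weights to $H$. For EXACT, condition 1 holds because any other optimum on $(H,w)$ could replace $\mathcal Q$ in $\mathcal P$.

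For GREEDY, a merge across the boundary is never legal, since it would lead to another output. Given a run on $(H,w)$, imitate it in $G$. Before each of its merges, perform best merges outside $H$ for as long as they have larger gain. At the end, do so for as long as they have positive gain. This is a legal run on $G$, so the given run ends in $\mathcal Q$.

By uniqueness, distinct parts of $\mathcal P$ have negative gain. If $H\ne G$, sum $b(A,C)$ over the dropped parts $C$ and apply (1) to obtain condition 2. If $H=G$, its two sides are equal, and we shrink $w$ slightly. ∎

**Lemma 3.5.** *Weights satisfying conditions 1 and 2 yield a host with a unique output.*

*Proof.* There is $0<\eta<1/2$ with the following property for all weights near $w$. For EXACT, $\mathcal Q$ beats every other partition by more than $\eta$. For GREEDY, every merge in every run has gain above $\eta$. Indeed, a merge of gain zero under $w$ would allow an earlier stop, and every run for nearby weights is also a run for $w$.

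Choose $K\ge4$ with $K^{-1/2}<w_v<K^{1/2}$ for all $v$, and with $\sum_v|r_v|<K\eta$. Take the clique host with
$$d_v=\deg_H(v)+K\lfloor w_vn/\sqrt K\rfloor .$$
Its weights on $H$ tend to $w$, and $b(v,C_j)$ does not depend on $j$. For large $n$,
$$\sum_{v\in V(H)}|b(v,C_j)|<\eta,\qquad b(A,C_j)<0\quad(A\in\mathcal Q).\tag{3}$$

EXACT keeps the cliques whole by Lemma 3.1, and keeps them apart because $b(C_i,C_j)\to-\infty$. By the first inequality in (3), it induces $\mathcal Q$ on $H$. By the second, it attaches no part of $\mathcal Q$ to a clique.

GREEDY first completes the cliques. This follows from Lemma 3.2, because $1-\Delta^2$ exceeds both $\eta$ and every gain between two nodes of $H$. By (3), it then performs a run on $H$, reaches $\mathcal Q$, and stops.

In both cases, the only output is $\mathcal Q\cup\{C_1,\dots,C_K\}$. ∎

**Corollary 3.6.** *Every partition of a tree into $k\ge2$ subtrees, each with more than $k$ nodes, is a strict view for EXACT.*

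*Proof.* Give each part total weight $\sqrt2$, distributed generically so that no other node set has that weight. Optimal parts are connected. A partition into subtrees $S$ has score equal to a constant minus $\sum_S(1+w(S)^2/2)$. This sum is at least $\sqrt2\,w(V(H))$, with equality only if every $w(S)=\sqrt2$. That proves condition 1. Condition 2 follows from $2k<2|A|-1\le\mathrm{vol}_H(A)$. ∎

## 4 Undecidability Analysis

### 4.1 The Exact Detector

**Proposition 4.1.** *From a nonconstant integer polynomial $P$, one can compute a pair $(H,\mathcal Q)$ that is a view for EXACT if and only if $P$ has a rational zero. In that case, it arises from a connected host by dropping exactly two substructures. By (Q), views for EXACT are undecidable.*

*Proof.* Lemma 4.2 translates $P$ into quadratic inequalities of a special form. Lemma 4.3 makes these the optimality conditions of a partition of a multigraph. Lemma 4.4 passes to simple graphs and hosts. ∎

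A *level system* has variables $x_u$ with rational levels $\ell_u$. Each constraint $j$ has a nonempty scope $S_j$, a rational level $\lambda_j$ and a rational constant $c_j$. It reads
$$\Phi_j(x):=\sum_{\{u,v\}\subseteq S_j}x_ux_v+\sum_{u\in S_j}(\lambda_j-\ell_u)x_u\ \ge\ c_j,$$
where the first sum runs over pairs of distinct variables.

**Lemma 4.2.** *From $P$ one can compute a level system with all $c_j=0$, a variable $x_0$, and rationals $\delta_0>0$ and $\Lambda\ge1$, with the following property. For every rational $0<\delta\le\delta_0$, $P$ has a rational zero if and only if the system has a rational solution with $x_0\ge\delta/\Lambda$ and all $|x_u|\le\delta$.*

*Proof.* We build gadgets that force new variables to be prescribed functions of old ones near the origin. Put $\varphi_s(x)=x/(1+sx)$, so that $\varphi_s\circ\varphi_t=\varphi_{s+t}$.

*Copying.* Let $x$ have level $\ell$, and let $k\neq0$ be rational. Add $y,z$ at levels $\ell-k,\ \ell-2k$. Constraints at levels $\ell+k,\ \ell-3k,\ \ell-k$ give
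$$xy+kx+2ky\ge0,\qquad yz-2ky-kz\ge0,\qquad xz-kx+kz\ge0.$$
After dividing all three variables by $k$, these say, near the origin,
$$y\ge-\frac{x}{2+x},\qquad y\le-\frac z{2-z},\qquad z\ge\frac x{1+x}.$$
The third inequality implies $z/(2-z)\ge x/(2+x)$, with equality only if it is tight. So the three hold exactly when all are tight. In the original scale,
$$z=\varphi_{1/k}(x),\qquad y=-\tfrac12\varphi_{1/(2k)}(x).$$
Chaining the outputs $z$ for parameters $k,k,-2k$ applies $\varphi_{3/(2k)}$ without changing the level. Thus we can apply any $\varphi_s$ with rational $s$. By undoing the maps $\varphi$ above, we can also copy $x$ to any level and form $-x/2$.

*Addition.* Given $\alpha_1,\alpha_2,\alpha_3$, form $x=\varphi_{-1/2}(\alpha_1)$, $y=\varphi_{-1/2}(\alpha_2)$ and $z=\varphi_1(\alpha_3/4)$ at levels $-1,-1,-4$. Their constraint at level 0 has left side
$$xy+yz+zx+x+y+4z=(1+\tfrac x2)(1+\tfrac y2)(1-z)(\alpha_1+\alpha_2+\alpha_3).$$
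It imposes $\alpha_1+\alpha_2+\alpha_3\ge0$. Repeating this for the variables $-\alpha_i/2$ imposes equality. Two constraints with singleton scope force a variable to be zero. We therefore have negation, addition and halving.

*Multiplication.* We have $x^2=\varphi_1\big((\varphi_{-1}(x)-\varphi_1(x))/2\big)$. Squares give products, so we can impose any integer polynomial equation without constant term.

Let $P^h(x_1,\dots,x_m,t)$ be the homogenization of $P$, and impose
$$P^h=0,\qquad x_0^2-2v^2=t^2.$$
A rational solution with $x_0\ne0$ has $t\ne0$, and so gives a zero of $P$. Conversely, given a zero of $P$, take $t=1$ and a solution of Pell's equation with $x_0\ge\max_i|x_i|$. Rescale so that $x_0=\delta/\Lambda$. Then $v$, $t$ and all $x_i$ have absolute value at most $\delta/\Lambda$.

Each gadget is valid on an explicit box. Each auxiliary variable is an explicit rational function over $\mathbb Q$ of $x_0,\dots,x_m,v,t$, regular and zero at the origin. Hence suitable $\delta_0$ and $\Lambda$ can be computed. ∎

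An *atom instance* is a finite set of atoms with multiplicities $a(u,v)\ge0$ and a partition $\mathcal Q_0$. Under positive weights, its gains are $b(u,v)=a(u,v)-w_uw_v$.

**Lemma 4.3.** *From $P$ one can compute an atom instance with integer multiplicities, and a bound $W_0$, such that:*

*(a) if $P$ has a rational zero, then $\mathcal Q_0$ is optimal for some positive rational weights of total at most $W_0$;*

*(b) if $\mathcal Q_0$ is optimal for positive weights with rational pairwise products, then $P$ has a rational zero.*

*Proof.* Rational multiplicities suffice, since we may multiply them by $T^2$ and the weights by $T$, for an integer $T$.

Extend the system of Lemma 4.2 by the constraint $x_0\ge\delta/\Lambda$. For each $u$, also add $x_u\ge-\delta$, $-x_u\ge-\delta$, and the *trivial* constraint with scope $\{u\}$, level $\ell_u$ and constant 0. All $|c_j|\le\delta$, and nothing else depends on $\delta$.

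Put $k_j=|S_j|$, $t_u=\ell_u-1$ and $p_j=\lambda_j-k_j$. Shift all levels equally so that $t_u,p_j\ge1$. Create the following atoms.

- Each variable gives a *variable atom* $u$ and a partner $u'$. They form a part of $\mathcal Q_0$.
- Each variable gives an *anchor* $q_u$ of nominal weight 2. Each constraint gives an anchor $z_j$ of nominal weight $p_j$.
- Each anchor of nominal weight $p$ has three companions of the same nominal weight. All six multiplicities in this quartet are $p^2$, and $\mathcal Q_0$ splits it into two pairs.

Let $N$ be the number of atoms, $\gamma=1/(2N^2)$ and $\sigma=\gamma/N^2$. The other nonzero multiplicities are
$$a(u,u')=t_u+\gamma,\qquad a(u',q_u)=2t_u,\qquad a(u,v)=1+\sigma$$
for distinct variable atoms $u,v$, and
$$a(z_j,u)=p_j+\gamma-\tfrac12\sigma(k_j-1)+c_j/k_j\qquad(u\in S_j).$$

Call weights *standard* if quartets have their nominal weights, $w_{u'}=t_u$ and $w_u=1+x_u$. Let $F(X)$ be the sum of gains over pairs in $X$. Let $\pi(X)$ be the sum of $\pi_u:=b(u,u')=\gamma-t_ux_u$ over the variable atoms in $X$. For standard weights, $\mathcal Q_0$ has score $\sum_u\pi_u$, and expansion gives
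$$F(S_j\cup\{z_j\})-\pi(S_j)=c_j-\Phi_j(x).\tag{4}$$

*Proof of (a).* Take the standard weights of a rational solution. Their total has a computable bound. It suffices to show $F(X)\le\pi(X)$ for every set $X$. The constants in $O(\delta)$ below are computable, and we fix $\delta\le\delta_0$ small enough for all strict inequalities, including $\pi_u>0$ and $a(z_j,u)>0$.

Every gain is at most $\gamma+O(\delta)$, and a pair of multiplicity zero has gain at most $-1+\delta$. If $X$ contains such a pair, then $F(X)\le-3/4+O(\delta)<0$. The remaining sets fall into five cases.

- Singletons, subsets of quartets and the sets $\{u',q_u\}$ have $F=0$.
- The sets $\{u,u'\}$ have $F=\pi$.
- A nonempty set of variable atoms has $F\le\gamma/2+O(\delta)<\pi$.
- An anchor $z_j$ with $i$ members of $S_j$, where $0<i<k_j$, has $F-\pi=-\sigma i(k_j-i)/2+O(\delta)<0$.
- The sets $S_j\cup\{z_j\}$ have $F\le\pi$ by (4).

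*Proof of (b).* We show that the weights are standard. Divide the weights of a quartet by its nominal weight. Call the two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, where $\alpha\ge\beta$, $\alpha'\ge\beta'$ and $\beta\le\beta'$.

Splitting the second pair cannot improve the score, so $\alpha'\beta'\le1$. Exchanging the two lighter atoms gives $(\alpha-\alpha')(\beta'-\beta)\ge0$. Hence $\alpha\ge\alpha'$, after renaming the pairs if $\beta=\beta'$. Moving the atom of weight $\beta$ to the other pair gives the first inequality in
$$1\le\beta(\alpha'+\beta'-\alpha)\le\beta\beta'\le\alpha'\beta'\le1.$$
All four numbers therefore equal 1. We may now split every quartet into singletons without changing the score.

Fix a variable $u$, and write $\omega=w_u$, $h=w_{u'}$ and $t=t_u$. Let $z$ be the anchor of its trivial constraint, so $w_z=t$ and $a(z,u)=t+\gamma$. Consider three moves.

- Moving $u$ to $z$ shows $h\le t$.
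- Moving $u'$ to $q_u$ shows $(2-\omega)h\ge t-\gamma>0$.
- Making both moves shows $(2-\omega)(t-h)\le0$.

Thus $h=t$, and the weights are standard. Each $x_u=w_u-1$ is rational because $w_uw_{q_u}=2w_u$ is rational. Finally, moving all of $S_j$ to $z_j$ changes the score by (4). So every constraint holds, and Lemma 4.2 applies. ∎

**Lemma 4.4.** *The instance of Lemma 4.3 can be converted into a pair $(H,\mathcal Q)$ as required by Proposition 4.1.*

*Proof.* Take an integer $s$ exceeding both $2W_0+20$ and the sum of all multiplicities. Replace each atom by a clique of $s$ nodes. Join the cliques of $u$ and $v$ by $a(u,v)$ edges, using each node in at most one such edge overall. This is $H$, and $\mathcal Q$ is induced by $\mathcal Q_0$.

Suppose a host exists. Give each atom the total weight of its clique. Pairwise products of these weights are rational, and $\mathcal Q_0$ is optimal because any regrouping of atoms can be performed in the host. By Lemma 4.3(b), $P$ has a rational zero.

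Conversely, take weights from Lemma 4.3(a), and divide each atom's weight equally among its nodes. Then $w_v\le1/2$ and $r_v\ge s-1-W_0/2>4$. Choose a large even integer $D$ such that every $d_v=Dw_v$ is an integer. Choose $n$ and $0\le f<2n$ with
$$D^2/2=|E(H)|+\sum_v\big(d_v-\deg_H(v)\big)+n(n-1)+f.$$
The clique host with $K=2$ and $f$ filler edges is connected and has $M=D^2$. It thus realizes the weights exactly.

Two nodes $u,z$ of one atom satisfy $b(u,z)\ge3/4$ and $|N[u]\triangle N[z]|\le2$. By Lemma 3.1, optimal partitions split no atom and neither outer clique. By (2), every $b(v,C_j)$ is negative, as is $b(C_1,C_2)$. Hence $\mathcal Q\cup\{C_1,C_2\}$ is optimal. ∎

### 4.2 The Greedy Detector

**Proposition 4.5.** *No algorithm decides, given $(H,\mathcal Q)$ and $\partial\subseteq V(H)$, whether some host with boundary $\partial$ makes $(H,\mathcal Q)$ a strict view for GREEDY. The positive instances of the reduction have connected hosts from which exactly 90 substructures are dropped.*

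*Proof.* Lemma 4.6 converts a system from (Z) into strict inequalities among nearly equal integers. We encode these in a triple $(H,\mathcal Q,\partial)$. Lemmas 4.7 and 4.8 show that a suitable host exists exactly when the original system is solvable. ∎

**Lemma 4.6.** *From a system in (Z), one can compute constraints of the forms*
$$\xi_i<\xi_j+c\ \ (c\in\mathbb Z),\qquad \xi_i+\xi_j<\xi_k+\xi_l,\qquad \xi_i\xi_j<\xi_k\xi_l$$
*with two properties. A positive integer solution implies that the original system is solvable. If the original system is solvable, there are integer solutions with $B:=\xi_0\to\infty$ and all $\xi_i=(1+o(1))B$.*

*Proof.* Over the integers, the first two forms express $\xi_i=\xi_j+c$ and $\xi_i+\xi_j=\xi_k+\xi_l$. Represent an integer $q$ by the unknown $B+q$. We can then express all integer linear equations and inequalities among represented integers. Apply the identity
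$$(R+u)(R+v)-R(R+u+v+q)=uv-Rq$$
with $R=B\pm1$. This expresses the relation $[u,v;q]$, defined by $|uv-Bq|<q$.

Introduce integers $\beta$ and $u_i$, and require $1\le n_i\le\beta$, $[\beta,\beta;1]$ and $[\beta,u_i;n_i]$. These force $B=\beta^2$ and $u_i=\beta n_i$. Since $n_k\le B$, the relation $[u_i,u_j;n_k]$ is now equivalent to $n_in_j=n_k$.

Given a solution of the original system, let $\beta\to\infty$. Every represented integer is $O(\beta)=o(B)$. ∎

Add unknowns $\theta$, $\theta'=\theta+1$ and $\zeta=\theta+2$, with $\theta$ greater than all earlier unknowns. Add the redundant *guard* constraint $\theta+\theta<\theta'+\theta'$. We may assume that constraints of the first form have $i\ne j$, with at most one per ordered pair.

**Main nodes.** The boundary $\partial$ consists of the following *main nodes*.

- Each unknown has three *masters* $m_1,m_2,m_3$. Each master is adjacent to ten *pendants* of its own, and forms a part with them.
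- Each sum or product constraint has a *gadget* with nodes $x,x',y,y',z$. The first four represent its operands in order, and $z$ represents $\zeta$. The edges are $xx',yy',zx,zy$. A product gadget also has the edges $zx',zy'$. The two parts are $\{x,x',z\}$ and $\{y,y'\}$.

A *comparison* $(u,v,c)$ will enforce $d_u<d_v+c$. We use:

- $(m_1,m_2,1)$, $(m_2,m_3,1)$ and $(m_3,m_1,1)$ for each unknown;
- $(m_1,g,1)$ and $(g,m_2,1)$ for each gadget node $g$, with the masters of its unknown;
- $(m_1(\xi_i),m_2(\xi_j),c)$ for each constraint $\xi_i<\xi_j+c$.

Each comparison involves a master and two different parts. No pair of nodes is compared twice.

**Tokens.** A *token* is a star, possibly a single node, whose center is adjacent to a main node called its *owner*. It belongs to its owner's part. Token nodes are outside $\partial$, so their volumes are the same in every host with boundary $\partial$.

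A *private* token has no further edge, and can have any odd volume. The token of a comparison $(u,v,c)$ is owned by $u$, and its center is also adjacent to $v$. It can have any positive even volume.

Process the comparisons in turn. For $(u,v,c)$, give $u$ and $v$ private tokens, larger than all earlier tokens, so that the total volume owned by $v$ exceeds that owned by $u$ by $c$. This is possible because every sufficiently large integer is a sum of one or two large odd numbers. Then add a comparison token larger than all existing tokens.

At the end, equalize the totals of all main nodes in the same way. Finally, give each main node $L$ tokens of volume 1, where $L$ exceeds $|\partial|+200$ and every token volume. This completes $(H,\mathcal Q,\partial)$.

Let $o$ be the common total, and put $\mathrm{val}(v)=d_v+o$. Let $o_v(\tau)$ be the total volume of the tokens of $v$ that are smaller than $\tau$. If the token of $(u,v,c)$ has volume $\tau$, then
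$$d_u+o_u(\tau)<d_v+o_v(\tau)\iff \mathrm{val}(u)<\mathrm{val}(v)+c.\tag{5}$$

**Lemma 4.7.** *A host as in Proposition 4.5 yields a positive integer solution of the constraints.*

*Proof.* Fix any run. Clusters are connected, and each merge touching $H$ stays within a part of $\mathcal Q$. Each part induces a tree, apart from the triangle $xx'z$ of a product gadget. Call the last node of such a triangle to join the other two *late*. Every merge in $H$ is along a single edge, except the one in which a late node joins.

The greedy choice gives the following rule.

**(R)** If $X$ merges with $Y$ along a single edge, and $Y'$ is another cluster adjacent to $X$, then $\mathrm{vol}(Y)\le\mathrm{vol}(Y')$.

Because the output is unique, this inequality is strict when $Y'$ lies in another part.

A token *waits* until its center joins a main node. Main nodes have degree at least $L$, so (R) gives two facts.

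- **(T1)** A token is whole when it stops waiting. Otherwise, its center's cluster would prefer a remaining leaf.
- **(T2)** While a token waits, the cluster of an adjacent main node cannot take a larger token. Nor can it merge along a single edge with another cluster containing a main node.

Thus a cluster containing main nodes has volume at most the sum of their values. A main node that is not late first meets another main node only after all adjacent tokens have stopped waiting. Just before that merge, its cluster has volume exactly its value.

*Comparisons.* Consider $(u,v,c)$ with $v$ not late, just before its token, of volume $\tau$, joins $u$. By (T2), the cluster of $u$ has volume at least $d_u+o_u(\tau)$, and that of $v$ has volume at most $d_v+o_v(\tau)$. The strict form of (R) and (5) give $\mathrm{val}(u)<\mathrm{val}(v)+c$.

The three masters of an unknown therefore share a value, which we assign to that unknown. All constraints of the first form hold. Each gadget node has value at most that of its unknown, with equality unless it is late.

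*The first merge in a gadget.* Among $x,x',z$, the nodes $x,x'$ meet first. Otherwise $z$, with volume $\zeta$, would join one of them while the other is adjacent and has smaller volume, contradicting (R). So all four operands have the correct values.

*Sums.* When $z$ joins the cluster of $x,x'$, it is also adjacent to the cluster of $y$. The strict form of (R) gives
$$\mathrm{val}(x)+\mathrm{val}(x')<\mathrm{val}(y)+\mathrm{val}(y').$$
This merge has nonnegative gain. For the guard, that means $2\theta\zeta\le M$.

*Products.* Consider the moment when $x,x'$ meet, with gain below 1. If $y,y'$ were already together, their gain with the cluster of $z$ would be at least $2-2\theta\zeta/M\ge1$, which is impossible. So $x,x'$ meet before $y,y'$ in every run. Their gain must then strictly exceed the current gain of the clusters of $y$ and $y'$. This gives $\mathrm{val}(x)\mathrm{val}(x')<\mathrm{val}(y)\mathrm{val}(y')$. ∎

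**Lemma 4.8.** *If the original system is solvable, a host as in Proposition 4.5 exists.*

*Proof.* Take a solution with $B$ large and all unknowns $(1+o(1))B$. Give masters and gadget nodes the values of their unknowns, and give pendants the value $\lfloor B/5\rfloor$. Use the clique host with these degrees, $K=90$ and $n=\lfloor B/6\rfloor$. Token nodes receive no new edges.

This host is connected, has boundary $\partial$, and satisfies $M=(5/2+o(1))B^2$. Main nodes have weights between $\Delta$ and 1, and $r_v\ge L-|\partial|>200$. By (2), every cluster in $H$ has negative gain with every complete clique. Every run passes through four stages.

*Stage 1: tokens.* While a token waits, a merge of gain $1-O(1/B)$ is available. Inductively, each cluster contains at most one main node, clique nodes are singletons, and any two clusters are joined by at most one edge. Merges not involving a waiting token have gain $1-\Omega(1)$, so they do not occur. Facts (T1) and (T2) hold as before.

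Suppose the token of $(u,v,c)$, of volume $\tau$, joined $v$. The cluster of $v$ would have volume $d_v+o_v(\tau)$, while that of $u$ would have volume at most $d_u+o_u(\tau)$. By (5), this contradicts (R). So every token joins its owner.

*Stage 2: cliques.* All gains inside $H$ are now below $1-\Delta^2$. By Lemma 3.2, the cliques are completed next.

*Stage 3: pendants.* From now on we omit $o(1)$ terms. Clusters of volumes $\alpha B$ and $\alpha'B$, joined by $e$ edges, have gain $e-\frac25\alpha\alpha'$. A master and a remaining pendant have gain at least $1-\frac25\cdot\frac{14}5\cdot\frac15>\frac34$. All other gains are at most $\frac35$. So every master takes its ten pendants and reaches volume $3B$.

*Stage 4: gadgets.* A master now has gain at most $1-\frac{18}5$ with another master, and at most $j-\frac65j$ with a cluster of $j$ gadget nodes. It never merges again, and the gadgets evolve independently. Since $\zeta$ exceeds all operands, $z$ never joins an operand whose partner is still available.

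In a product gadget, $x,x'$ merge first, by the product constraint. Then $z$ joins them with gain $\frac65$, and $y,y'$ merge with gain $\frac35$. The two resulting clusters have gain $2-\frac{12}5<0$.

In a sum gadget, $z$ has gain only $\frac15$ with a merged pair, so both pairs merge first. By the sum constraint, $z$ then joins $x,x'$. The remaining gain is $1-\frac{12}5<0$.

The only output is therefore $\mathcal Q\cup\{C_1,\dots,C_{90}\}$. ∎

### 4.3 Consequences

**Size of the original graph.** Whether a given graph is a suitable host can be checked by finite search. So in Propositions 4.1 and 4.5, no computable function of $|V(H)|$ bounds the size of a smallest host. For Proposition 4.1, this again uses (Q).

**Augmentation ratio.** SGOOD's default dropping ratio is 0.3. Both reductions drop a constant number of substructures, and unused variables can make $|\mathcal Q|$ as large as desired. Both results therefore persist when the dropped fraction is capped at any fixed positive number.

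## 5 Related Work

**Substructure augmentations.** Ding et al. [1] lift node dropping and subgraph sampling [7] to whole communities, and evaluate these augmentations empirically. We know of no earlier description of their possible outcomes.

**Locality and complexity of modularity.** Fortunato and Barthélemy [5] identified the resolution limit. Closest to our question, Traag et al. [6] call an objective resolution-limit-free if every subfamily of an optimal partition remains optimal on the subgraph it induces. Modularity lacks this property, and we ask which subfamilies occur instead. Van Laarhoven and Marchiori [8] study richness, where a partition is prescribed but all edges may be chosen. In a view, the edges among surviving nodes are prescribed too.

For a fully given graph, maximizing modularity is NP-hard [4] and hard to approximate [9]. Hiding two communities raises the difficulty to undecidability. The node-weighted score appears in the work of Veldt et al. [10], who also study fitting a resolution parameter to an example clustering [11].

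**Diophantine universality.** Encoding equations in realization problems follows the tradition of Mnëv [15] and Sturmfels [16]. Two algebraic ideas in Lemma 4.2 are borrowed. Obtaining multiplication from addition and inversion is used, for example, in [17]. The passage to nonzero solutions of homogeneous equations goes back to R. M. Robinson (see [12, §7.4]).

## 6 Conclusion

Strict outcomes of substructure dropping have an exact, decidable description. Recognition becomes undecidable once ties are admitted for the exact detector, or the boundary is prescribed for the greedy detector. We leave open the greedy case with ties allowed and no prescribed boundary. Our hosts have unbounded degree, so the results concern general graphs and make no claim about SGOOD's accuracy on molecular benchmarks.
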